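# A CUBE-ROOT THRESHOLD FOR CORRECTING GAUSSIAN HIDDEN CONFOUNDING WITH RANDOMLY MIXED PROXIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many proxies are needed to remove the bias caused by up to $p$ hidden factors? Nonparametric proxy methods usually ask for at least $p$. We prove that the threshold is $p^{1/3}$ when the factors are independent Gaussians and each proxy is a noisy linear mixture of them, with isotropic random weights drawn independently of the causal mechanisms. Treatment is binary with strict overlap, and the outcome is bounded. Both may depend nonlinearly on every factor, subject to a dimension-free smoothness condition of order $s\in(0,1]$. The weights, their scale, the exact number of factors, and the law of the uncorrelated sensor errors are unknown. With $d$ proxies and Gaussian weights, the observed distribution determines the average treatment effect, with high probability over the weights, up to an error of order
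$$\min\{1,\,(1/d+p/d^3)^{s/2}\}.$$
This order is minimax once $p$ exceeds a constant multiple of $d$. The threshold is the same over the class of isotropic weight distributions with bounded kurtosis. Above it, with sub-exponential sensor errors, polynomially many records suffice for any fixed accuracy.

## 1 INTRODUCTION

An observational study of a treatment $T$ and an outcome $Y$ often records indirect measurements $\boldsymbol W$ of hidden factors $\boldsymbol U$. Suppose $T$ is enrollment in job training and $Y$ is later employment. Hundreds of traits and circumstances may influence enrollment, employment, or both. A baseline questionnaire has far fewer items, and each answer reflects many traits. The analyst knows neither which traits an item reflects nor how many traits exist.

Anonymous (2027) asks whether such proxies can reveal confounding. That paper's diagnostic, AO-CES, checks whether the part of treatment predicted by $\boldsymbol W$ also predicts the adjusted outcome. Its Proposition 1 evaluates the tested moment in a linear Gaussian model:
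$$\boldsymbol b^\top Q\boldsymbol a-\frac{\boldsymbol a^\top\boldsymbol b}{\mathrm{Var}(T)}\,\boldsymbol a^\top Q\boldsymbol a,\qquad Q=\mathrm{Var}\{\mathbb E[\boldsymbol U\mid\boldsymbol W]\}.$$
Here $\boldsymbol a$ and $\boldsymbol b$ are the factors' effects on $T$ and $Y$. Two problems remain. Mixed measurements can make the moment nonzero without a shared cause. A zero moment gives no upper bound on the bias.

The formula also suggests a way forward. If the mixing weights are rotation invariant and unrelated to $\boldsymbol a,\boldsymbol b$, then $Q$ averages to a multiple of the identity. The spurious term averages to zero, and every factor leaves a trace in the proxies. However, the multiple is unknown, and the calculation does not cover nonlinear mechanisms.

We resolve both issues. Under random mixing, the observed distribution approximately determines the causal effect itself. This holds even when the proxies explain a vanishing fraction of the latent variance.

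### 1.1 Related work and the research gap

Effect restoration and proximal inference use rank or completeness conditions, which ask the proxies to be as rich as the confounder (Kuroki & Pearl, 2014; Miao et al., 2018). Vollmer et al. (2026) allow nonlinear mechanisms with one multivariate proxy. Their sufficient conditions require a known error mechanism and at least as many proxy coordinates as confounders. Factor methods recover a few latent variables from many measurements (Kallus et al., 2018; Feng, 2020). Fewer proxies can suffice if all equations are linear and non-Gaussian (Tramontano et al., 2025), or if the proxy measures the untreated potential outcome (Park et al., 2024).

Treating measurement as unrelated to causal role is an established idea. Altonji et al. (2005) and Oster (2019) use it in linear or linear-index models, together with an outside input on how much remains unobserved. Lee (2014) studies randomly generated proxies of a categorical confounder. Janzing & Schölkopf (2018) and Rendsburg et al. (2022) allow more latent than observed variables, but assume linear equations with rotation-invariant coefficients. We know of no earlier result that recovers a nonparametric effect in our setting, or that determines how many proxies this takes.

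Our tools have three main sources. Ghazi et al. (2018) reduce the dimension of a *known* function on Gaussian space by composing it with a Gaussian matrix; Klartag & Regev (2011) prove a related sampling theorem on the sphere. We must instead reconstruct that composition when both the function and the matrix are unknown. Our extension to non-Gaussian weights follows the invariance argument of Mossel et al. (2010). The exponent $1/3$ comes from the transition between Wishart and Gaussian random matrices (Jiang & Li, 2015; Bubeck et al., 2016), which triangle statistics detect. We show that this transition governs the whole nonparametric causal problem.

### 1.2 Contributions

Under the conditions of Section 2.2, we give: (1) a cumulant polynomial that approximately evaluates the unknown causal mechanisms on a synthetic population of latent states **(Proposition 1)**; (2) matching upper and lower bounds for the average treatment effect under Gaussian mixing **(Theorem 1)**; (3) the same cube-root threshold for mixing with bounded kurtosis **(Theorem 2)**; (4) a finite-sample guarantee under sub-exponential sensor errors, and a diagnostic whose negative result bounds the bias **(Theorem 3, Corollary 1)**.

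## 2 OBSERVED DATA AND CAUSAL TARGET

### 2.1 Measurements and the question

Let $\boldsymbol U\sim N(0,I_q)$. The number $q\ge1$ of factors is unknown, apart from a bound $q\le p$. A record contains a treatment $T\in\{0,1\}$, an outcome $Y=Y(T)$ with $Y(0),Y(1)\in[0,1]$, and $d\ge3$ proxies
$$W_j=\lambda\langle g_j,\boldsymbol U\rangle+\varepsilon_j,\qquad j=1,\dots,d. \tag{1}$$
The scale $\lambda>0$ and the vectors $g_j\in\mathbb R^q$ are unknown. Let $G$ be the matrix with rows $g_j$, and let $P_G$ be the resulting law of $(\boldsymbol W,T,Y)$. All records share the same $G$.

The target is $\psi=\mathbb E[Y(1)-Y(0)]$. A *population rule* is a measurable function of $P_G$. A lower bound for population rules therefore applies at every sample size.

### 2.2 Conditions for recovering the effect

**Assumption 1** (Latent adjustment). *For $t=0,1$, $Y(t)$ is independent of $T$ given $\boldsymbol U$. For a known $\eta\in(0,1/4]$, $\eta\le\mathbb P(T=1\mid\boldsymbol U)\le1-\eta$.*

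Put $V=(T,\,TY,\,(1-T)Y)$ and $f(u)=\mathbb E[V\mid\boldsymbol U=u]$. Then
$$\psi=\mathbb E\,\phi(f(\boldsymbol U)),\qquad \phi(x)=\frac{x_2}{x_1}-\frac{x_3}{1-x_1}\quad\text{on }[\eta,1-\eta]\times[0,1]^2. \tag{2}$$
Fix a smooth, compactly supported extension of $\phi$ to $\mathbb R^3$.

**Assumption 2** (Sensor errors). *The vector $(\varepsilon_1,\dots,\varepsilon_d)$ is independent of $(\boldsymbol U,T,Y(0),Y(1))$. Its coordinates are uncorrelated and have finite variances.*

The error distributions are unknown and may differ between proxies.

**Assumption 3** (Role-blind mixing). *The rows $g_1,\dots,g_d$ are i.i.d. and independent of $(\boldsymbol U,T,Y(0),Y(1),\varepsilon_1,\dots,\varepsilon_d)$. For some $\beta\ge3$,*
$$\mathbb E\,g_1g_1^\top=I_q,\qquad \mathbb E\langle v,g_1\rangle^4\le\beta|v|^4\quad\text{for all }v.$$

*Gaussian mixing* is the case $g_1\sim N(0,I_q)$. The assumption also covers independent random signs. It covers proxies with unequal unknown scales too, if those scales are i.i.d. with bounded kurtosis.

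In the training example, the questionnaire favors no direction in trait space and was not tailored to the enrollment mechanism. Some such condition is necessary. When $d<q$, a confounder chosen inside the kernel of $G$ is independent of $\boldsymbol W$. In particular, completeness fails for every $G$.

For an independent copy $\boldsymbol U'$ of $\boldsymbol U$, define the *noise sensitivity*
$$\mathrm{NS}_f(\tau)=\mathbb E\big|f(\boldsymbol U)-f\big(e^{-\tau}\boldsymbol U+\sqrt{1-e^{-2\tau}}\,\boldsymbol U'\big)\big|^2 .$$

**Assumption 4** (Dimension-free smoothness). *For some $s\in(0,1]$ and $B\ge1$, $\mathrm{NS}_f(\tau)\le B\tau^s$ for all $\tau>0$.*

Lipschitz mechanisms satisfy this with $s=1$, in any dimension. Mechanisms built from a bounded number of linear threshold rules satisfy it with $s=1/2$. Confounding may come from one strong factor or from interactions among all of them.

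## 3 CONSTRUCTING THE SIGNED ANCHOR

### 3.1 Why use random signs?

With few proxies, we cannot estimate the latent state of any actual person. Equation (2) does not require this. It only requires the values of $f$ on some representative collection of latent states.

The weights supply such a collection. For each sign vector $\xi\in\{-1,1\}^d$, define
$$X_\xi=d^{-1/2}\sum_{j=1}^d\xi_jg_j. \tag{3}$$
Under Gaussian mixing, each $X_\xi$ has the law of $\boldsymbol U$, and most pairs are nearly uncorrelated. We never learn these $2^d$ vectors. We can nevertheless approximate the values $f(X_\xi)$ from observed quantities.

### 3.2 What the cumulants measure

For $v$ near $0\in\mathbb R^d$ and $J\subseteq\{1,\dots,d\}$, define under $P_G$
$$R(v)=\frac{\mathbb E[Ve^{iv\cdot\boldsymbol W}]}{\mathbb E[e^{iv\cdot\boldsymbol W}]},\qquad \kappa_J=i^{-|J|}\Big(\prod_{j\in J}\partial_j\Big)R(0)\in\mathbb R^3. \tag{4}$$
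The sensor errors cancel from this ratio, so the derivatives always exist. When the required moments exist, $\kappa_J$ is the joint cumulant of $V$ with the distinct proxies $(W_j)_{j\in J}$. For example, $\kappa_\emptyset=\mathbb EV$ and $\kappa_{\{j\}}=\mathrm{Cov}(V,W_j)$.

For an order $K$ and a trial scale $\lambda'$, define the *signed anchor* and its implied effect:
$$F_{K,\lambda'}(\xi)=\sum_{|J|\le K}\frac{\kappa_J}{(\lambda'\sqrt d)^{|J|}}\prod_{j\in J}\xi_j,\qquad \Psi_K(\lambda')=\mathbb E_\xi\,\phi(F_{K,\lambda'}(\xi)). \tag{5}$$
Here $\mathbb E_\xi$ averages over uniform signs. For $\lambda'$ near $\lambda$, the anchor approximates $f(X_\xi)$ in mean square.

**Proposition 1** (Accuracy of the signed anchor). *Suppose Assumptions 1–3 hold with Gaussian mixing. For every $q$ and every integer $1\le K\le\sqrt d$,*
$$\mathbb E_G\sup_{|\log(\lambda'/\lambda)|\le1/K}|\Psi_K(\lambda')-\psi|\le C\{\mathrm{NS}_f(1/K)+1/K\}, \tag{6}$$
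*where $C$ depends only on $\phi$.*

The bound does not involve the number of factors. It reduces the problem to learning the single number $\lambda$. Appendix A.2 proves it.

### 3.3 Learning the scale from the proxies

Let $\Sigma=\mathrm{Var}(\boldsymbol W)$ under $P_G$. Its off-diagonal entries are $\lambda^2\langle g_j,g_k\rangle$. Define
$$M_2=\binom d2^{-1}\sum_{j<k}\Sigma_{jk}^2,\qquad M_3=\binom d3^{-1}\sum_{j<k<l}\Sigma_{jk}\Sigma_{kl}\Sigma_{lj},\qquad \widehat\lambda=\sqrt{M_3/M_2}. \tag{7}$$
Set $\widehat\lambda=1$ if either average is not positive.

**Lemma 1** (Squares and triangles). *Under Assumptions 2–3, $\mathbb E_GM_2=\lambda^4q$ and $\mathbb E_GM_3=\lambda^6q$. For an absolute constant $C$,*
$$\mathrm{Var}_G\Big(\frac{M_2}{\lambda^4q}\Big)\le\frac{C\beta^2}{d},\qquad \mathrm{Var}_G\Big(\frac{M_3}{\lambda^6q}\Big)\le C\beta^3\Big(\frac1d+\frac q{d^3}\Big).$$

The unknown $q$ cancels from the ratio of the means. Algorithm 1 combines the two steps.

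> **Input:** the law of $(\boldsymbol W,T,Y)$, or its empirical version, and an order $K$.
> 1. Compute $\widehat\lambda$ from Equation (7).
> 2. Compute $\kappa_J$ for all $|J|\le K$.
> 3. Report $\widehat\psi_K=\Psi_K(\widehat\lambda)$.
>
> Algorithm 1: Signed-anchor correction. Since $\phi$ is bounded, the average over signs can be approximated by sampling.

## 4 HOW MANY PROXIES ARE NEEDED

### 4.1 The sharp rate under Gaussian mixing

Write
$$r=\min\Big\{1,\ \Big(\frac1d+\frac p{d^3}\Big)^{1/2}\Big\}.$$
For fixed $\eta,s,B$, let $\mathcal M(d,p)$ contain all models with $q\le p$ that satisfy Assumptions 1–4 with Gaussian mixing. A model specifies $q$, $\lambda$, the causal mechanisms, and the error law. The matrix $G$ is then drawn at random.

**Theorem 1** (The cube-root threshold).

*(a) For each $\delta\in(0,1)$, there are $c,C>0$, depending only on $\delta,\eta,B$, such that $K_*=\lfloor c/r\rfloor$ gives*
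$$\sup_{\mathcal M(d,p)}\mathbb P_G\big(|\widehat\psi_{K_*}-\psi|>Cr^s\big)\le\delta .$$

*(b) There are absolute constants $c_0,C_0>0$ such that, if $p\ge C_0d$, every population rule $\widetilde\psi$ satisfies*
$$\sup_{\mathcal M(d,p)}\mathbb P_G\big(|\widetilde\psi-\psi|\ge c_0r^s\big)\ge\tfrac14 .$$
*This holds already for binary outcomes, Gaussian sensor errors of equal variance, and mechanisms that depend on one factor.*

*(c) Suppose the analyst is told $\lambda$ or $q$, and uses $\lambda$ or $(M_2/q)^{1/4}$ in place of $\widehat\lambda$. Then (a) holds with $r$ replaced by $d^{-1/2}$. With the same replacement, (b) holds for rules that are told both.*

As $p\to\infty$, uniformly consistent recovery over $\mathcal M(d,p)$ is therefore possible **if and only if $d/p^{1/3}\to\infty$**. For $s=1$ and $p\ge C_0d$, the minimax error has three regimes.

| Number of proxies | Order of the minimax error |
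|---|---|
| $d\le p^{1/3}$ | $1$ |
| $p^{1/3}\le d\le p^{1/2}$ | $\sqrt{p/d^3}$ |
| $d\ge p^{1/2}$ | $1/\sqrt d$ |

Part (c) locates the obstacle. Below the threshold, the analyst cannot distinguish many weakly loaded factors from fewer, more strongly loaded factors with extra sensor noise. The two explanations imply different causal effects. Appendices A.3 and A.4 prove the theorem.

### 4.2 Non-Gaussian mixing

**Theorem 2** (Bounded kurtosis suffices). *Suppose Assumptions 1–4 hold with $q\le p$. For each $\delta\in(0,1)$, there are $c,C>0$, depending only on $\delta,\eta,B,\beta$, such that $K_*=\lfloor c\min\{r^{-1/2},\log d\}\rfloor$ gives*
$$\mathbb P_G\Big(|\widehat\psi_{K_*}-\psi|>C\big(\sqrt r+1/\log d\big)^s\Big)\le\delta .$$

The rule uses the weight distribution only through the bound $\beta$. This class contains Gaussian mixing, so its threshold for uniform consistency is also $d/p^{1/3}\to\infty$. We do not claim that the rate in Theorem 2 is sharp. Appendix A.5 gives the proof.

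### 4.3 A finite-sample guarantee

Let $\widehat\psi_{K,n}$ be Algorithm 1 applied to the empirical law of $n$ independent records from $P_G$.

**Theorem 3** (Polynomial sample size at fixed accuracy). *In the setting of Theorem 1(a) or Theorem 2, let $1\le K\le K_*$. Suppose also that $\mathbb E\exp\{|\varepsilon_j|/(\lambda\sigma)\}\le2$ for all $j$ and some $\sigma>0$. There is $C$, depending only on $\delta,\eta,B,\beta$, such that $n\ge(d+p+\sigma)^{CK}$ implies*
$$\mathbb P\big(|\widehat\psi_{K,n}-\psi|>CK^{-s}\big)\le2\delta .$$
*The probability covers both the weights and the sample.*

Appendix A.6 gives the proof. Under Gaussian mixing, accuracy $\epsilon$ thus takes a number of proxies of order $\epsilon^{-2/s}+(p\,\epsilon^{-2/s})^{1/3}$, and $(d+p+\sigma)^{O(\epsilon^{-1/s})}$ records suffice.

## 5 APPLICATION: A DIAGNOSTIC WITH AN INFORMATIVE NEGATIVE RESULT

Let $\psi_{\rm obs}=\mathbb E[Y\mid T=1]-\mathbb E[Y\mid T=0]$, so that the confounding bias is $\psi_{\rm obs}-\psi$. Without a hidden common cause, $T$ is independent of each $Y(t)$ and the bias is zero.

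**Corollary 1** (Two-sided interpretation). *In the setting of Theorem 1(a) or Theorem 2, let $\epsilon$ be the stated error bound. Flag confounding when $|\psi_{\rm obs}-\widehat\psi_{K_*}|>\epsilon$. With probability at least $1-\delta$ over the weights, both of the following hold: a flag implies a hidden common cause, and no flag implies $|\psi_{\rm obs}-\psi|\le2\epsilon$.*

*Proof.* Apply the triangle inequality on the event $|\widehat\psi_{K_*}-\psi|\le\epsilon$. □

Every proxy may mix treatment-only and outcome-only factors. No analogue of the ideal-anchor validity assumption of Anonymous (2027) is required of the realized weights.

## 6 DISCUSSION AND LIMITATIONS

Recovering an average effect can require far fewer measurements than recovering the confounders. With role-blind mixing, the cumulants carry the shape of the mechanisms, and triangles of proxy covariances carry the one missing scale. The upper-bound proofs use only the smoothness of $\phi$. They therefore also cover other smooth averages of $f(\boldsymbol U)$, such as the second moment of the latent conditional treatment effect.

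The guarantees are approximate and hold for most weight matrices. They do not give point identification at fixed $d$. We assume Gaussian factors, linear measurement, and equal average loading in every latent direction. Confounders that are systematically measured more weakly than other factors fall outside the model. The sample-size exponent grows as the target error shrinks, and we have not studied practical performance. Recorded covariates are omitted; discrete ones can be handled by strata if the assumptions hold in each stratum.

## REFERENCES

Joseph G. Altonji, Todd E. Elder, and Christopher R. Taber. Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. *Journal of Political Economy*, 113(1):151–184, 2005.

Anonymous. A treatment-anchored proxy diagnostic for hidden confounding. Submission to the *International Conference on Learning Representations*, 2027.

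Herm Jan Brascamp and Elliott H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4):366–389, 1976.

Sébastien Bubeck, Jian Ding, Ronen Eldan, and Miklós Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49(3):503–532, 2016.

Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pp. 317–366, 2001.

Yingjie Feng. Causal inference in possibly nonlinear factor models. arXiv:2008.13651, 2020.

Badih Ghazi, Pritish Kamath, and Prasad Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. In *Computational Complexity Conference*, 2018. arXiv:1708.03808.

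Nathan Halko, Per-Gunnar Martinsson, and Joel A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

Dominik Janzing and Bernhard Schölkopf. Detecting non-causal artifacts in multivariate linear regression models. In *International Conference on Machine Learning*, 2018.

Tiefeng Jiang and Danning Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 28:804–847, 2015.

Nathan Kallus, Xiaojie Mao, and Madeleine Udell. Causal inference with noisy and missing covariates via matrix factorization. In *Advances in Neural Information Processing Systems*, 2018.

Bo'az Klartag and Oded Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *ACM Symposium on Theory of Computing*, 2011.

Manabu Kuroki and Judea Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2):423–437, 2014.

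Wen-Chung Lee. Detecting and correcting the bias of unmeasured factors using perturbation analysis: a data-mining approach. *BMC Medical Research Methodology*, 14:18, 2014.

László Lovász and Santosh Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

Wang Miao, Zhi Geng, and Eric J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4):987–993, 2018.

Elchanan Mossel, Ryan O'Donnell, and Krzysztof Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171(1):295–341, 2010.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Emily Oster. Unobservable selection and coefficient stability: Theory and evidence. *Journal of Business & Economic Statistics*, 37(2):187–204, 2019.

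Chan Park, David B. Richardson, and Eric J. Tchetgen Tchetgen. Single proxy control. *Biometrics*, 80(2):ujae027, 2024.

Luca Rendsburg, Leena Chennuru Vankadara, Debarghya Ghoshdastidar, and Ulrike von Luxburg. A consistent estimator for confounding strength. arXiv:2211.01903, 2022.

Daniele Tramontano, Yaroslav Kivva, Saber Salehkaleybar, Mathias Drton, and Negar Kiyavash. Causal effect identification in lvLiNGAM from higher-order cumulants. In *International Conference on Machine Learning*, 2025.

Silvan Vollmer, Niklas Pfister, and Sebastian Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135, 2026.

## A NOTATION AND PROOFS

The constant $C$ may change between lines. It never depends on $d,p,q,K$, or $\lambda$. We write $\|\cdot\|_{\rm HS}$ for the Euclidean norm of a matrix or tensor, and $\mathrm{TV}$ for total variation distance.

### A.1 Hermite expansions and cumulants

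For a square-integrable function $h$ of $\boldsymbol U$, possibly vector valued, write $h=\sum_{m\ge0}h_m$ for its decomposition by Hermite degree. Put $\|h\|^2=\mathbb E|h(\boldsymbol U)|^2$. We use two standard facts (see O'Donnell, 2014, Chapter 11).

First, if $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then
$$\mathbb E[h_m(X)\cdot h_{m'}(X')]=\mathbf 1\{m=m'\}\,\rho^m\|h_m\|^2. \tag{A.1}$$
Hence $\mathrm{NS}_h(\tau)=2\sum_m(1-e^{-m\tau})\|h_m\|^2$. Since $2(1-e^{-x})\ge\min\{1,x\}$ for $x\ge0$,
$$N_K(h):=\sum_m\min\{1,m/K\}\|h_m\|^2\le\mathrm{NS}_h(1/K). \tag{A.2}$$

Second, there are symmetric $m$-linear maps $H_m$ with $\|H_m\|_{\rm HS}^2=m!\|f_m\|^2$ such that $f_m(u)-H_m(u,\dots,u)/m!$ has degree less than $m$. They satisfy
$$\mathbb E\big[f(\boldsymbol U)e^{z\cdot\boldsymbol U-z\cdot z/2}\big]=\sum_m H_m(z,\dots,z)/m!,\qquad z\in\mathbb C^q.$$
By Assumption 2, $R(v)$ equals the left side at $z=i\lambda\sum_jv_jg_j$. Differentiation gives
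$$\kappa_J=\lambda^{|J|}H_{|J|}\big((g_j)_{j\in J}\big). \tag{A.3}$$

### A.2 Proof of Proposition 1

**Two decompositions.** Write $\xi_J=\prod_{j\in J}\xi_j$. Functions of $\xi$ carry the $L_2$ norm of the uniform distribution. Let $\Pi_k$ project onto the span of the $\xi_J$ with $|J|=k$. For a function $h$ of $\boldsymbol U$, put $\bar h(\xi)=h(X_\xi)$. Each $X_\xi$ is standard normal, so $\bar h=\sum_m\bar h_m$ in mean square over $(G,\xi)$.

Draw $m$ independent uniform indices from $\{1,\dots,d\}$. Let $J_m$ be the set of indices drawn an odd number of times, and let $k_m=|J_m|$. The cross-covariance of $X_\xi$ and $X_{\xi'}$ is $\rho I$ with $\rho=\xi\cdot\xi'/d$, and
$$\rho^m=\sum_J\mathbb P(J_m=J)\,\xi_J\xi'_J.$$
Multiply Equation (A.1) by $\xi_J\xi'_J$, average over $\xi,\xi'$, and sum over $|J|=k$. This gives
$$\mathbb E_G\langle\Pi_k\bar h_m,\Pi_k\bar h_{m'}\rangle=\mathbf 1\{m=m'\}\,\mathbb P(k_m=k)\,\|h_m\|^2. \tag{A.4}$$

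A product of $m$ distinct signs can arise in $f_m(X_\xi)$ only from the leading term $H_m(X_\xi,\dots,X_\xi)/m!$. Its coefficient is $d^{-m/2}H_m((g_j)_{j\in J})$. Equation (A.3) therefore gives the exact identity
$$F_{K,\lambda'}=\sum_{m\le K}(\lambda/\lambda')^m\,\Pi_m\bar f_m. \tag{A.5}$$

**Repeated indices.** Set $w_k=\min\{1,(k+1)/K\}$. We claim that
$$\mathbb E\big[w_{k_m}^{-1}\mathbf 1\{k_m<m\}\big]\le\frac{3m}{2K}\quad(m\le K),\qquad \mathbb E\,w_{k_m}^{-1}\le3\quad(m>K). \tag{A.6}$$
The sequence $k_m$ is a Markov chain started at zero. From state $k$ it steps down with probability $k/d$, and up otherwise. Write $k_m=m-2D_m$, where $D_m$ counts down steps. Then
$$\mathbb ED_m\le\frac{m(m-1)}{2d},\qquad \frac{m+1}{k_m+1}\le1+2D_m.$$
For $m\le K$, the first expectation in (A.6) is thus at most $3K\,\mathbb ED_m/(m+1)\le3Km/(2d)$. The first claim follows because $K^2\le d$.

Two copies of the chain with equal parity cannot cross without meeting. Couple them after they meet, starting one at $0$ and the other at $k_2\ge0$. This shows that $k_{m+2}$ stochastically dominates $k_m$. For $m>K$, choose $m_0\in\{K-1,K\}$ with the parity of $m$. Then
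$$\mathbb E\frac K{k_m+1}\le\mathbb E\frac K{k_{m_0}+1}\le\frac K{m_0+1}\Big(1+\frac{m_0^2}d\Big)\le2.$$
Since $w_k^{-1}\le1+K/(k+1)$, the second claim follows.

**Reconstruction error.** For functions of $\xi$, define $\|y\|_\pm^2=\sum_kw_k^{\pm1}\|\Pi_ky\|^2$. Then $\|y\|\le\|y\|_-$ and $|\langle y,y'\rangle|\le\|y\|_+\|y'\|_-$.

The function $\bar f_m$ has no component above level $m$, so Equation (A.5) gives
$$\bar f-F_{K,\lambda}=\sum_{m\le K}\sum_{k<m}\Pi_k\bar f_m+\sum_{m>K}\bar f_m.$$
Equations (A.4) and (A.6) yield $\mathbb E_G\|\bar f-F_{K,\lambda}\|_-^2\le3N_K(f)$.

Suppose $|\log(\lambda'/\lambda)|\le1/K$ and $m\le K$. Then $|(\lambda/\lambda')^m-1|\le2m/K$ and $w_m\ge m/K$. Hence, for every $G$,
$$\|F_{K,\lambda'}-F_{K,\lambda}\|_-^2\le4\sum_{m\le K}\frac mK\|\Pi_m\bar f_m\|^2.$$
The right side is free of $\lambda'$ and has mean at most $4N_K(f)$. With $\Delta_{\lambda'}=F_{K,\lambda'}-\bar f$, we obtain
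$$\mathbb E_G\sup_{\lambda'}\|\Delta_{\lambda'}\|_-^2\le14\,\mathrm{NS}_f(1/K). \tag{A.7}$$

**From reconstruction to the effect.** Let $a=(\nabla\phi)\circ f$. This function is bounded, and $\mathrm{NS}_a\le C\,\mathrm{NS}_f$ because $\nabla\phi$ is Lipschitz. Since $k_m\le m$, Equations (A.2) and (A.4) give
$$\mathbb E_G\|\bar a\|_+^2\le\sum_mw_m\|a_m\|^2\le N_K(a)+\|a\|^2/K\le C\{\mathrm{NS}_f(1/K)+1/K\}. \tag{A.8}$$
Taylor's theorem gives
$$|\Psi_K(\lambda')-\mathbb E_\xi\phi(\bar f)|\le|\langle\bar a,\Delta_{\lambda'}\rangle|+C\|\Delta_{\lambda'}\|^2\le\|\bar a\|_+^2+C\|\Delta_{\lambda'}\|_-^2. \tag{A.9}$$

Finally, apply Equation (A.4) with $k=0$ to $h=\phi\circ f$, whose constant component is $\psi$. For $m\ge1$, the chain reaches zero only by a down step from one, so $\mathbb P(k_m=0)\le1/d$. Thus
$$\mathbb E_G\big(\mathbb E_\xi\phi(\bar f)-\psi\big)^2\le\mathrm{Var}\{h(\boldsymbol U)\}/d\le C/K^2.$$
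Combining this with Equations (A.7)–(A.9) proves Equation (6). □

### A.3 Scale estimation and the upper bounds

**Proof of Lemma 1.** By homogeneity, take $\lambda=1$. Both averages are U-statistics in the rows of $G$. For order at most three, Hoeffding's variance formula gives the bound $C\sum_{c\ge1}\zeta_c/d^c$. Here $\zeta_c$ is the second moment of the kernel's conditional expectation given $c$ arguments. By Jensen's inequality, $\zeta_1\le\zeta_2$.

Isotropy gives $\mathbb E\langle g_1,g_2\rangle^2=q$ and
$$\mathbb E[\langle g_1,g_2\rangle\langle g_2,g_3\rangle\langle g_3,g_1\rangle\mid g_1,g_2]=\langle g_1,g_2\rangle^2.$$
Both means are therefore $q$. Cauchy–Schwarz gives $\mathbb E|g_1|^4\le\beta q^2$. For both kernels,
$$\zeta_2=\mathbb E\langle g_1,g_2\rangle^4\le\beta^2q^2.$$
For the triangle, apply Cauchy–Schwarz first in $g_3$ and then in $(g_1,g_2)$:
$$\zeta_3\le\beta\,\mathbb E\big[\langle g_1,g_2\rangle^2|g_1|^2|g_2|^2\big]\le\beta\,(\beta^2q^2)^{1/2}\,\mathbb E|g_1|^4\le\beta^3q^3.$$
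Dividing by $q^2$ proves the variance bounds. □

For $0<x\le1$, let $\mathcal E_x$ be the event that $M_2$ and $M_3$ are both within relative error $x/4$ of their means. When $r<1$, Chebyshev's inequality gives
$$\mathbb P_G(\mathcal E_x^c)\le C\beta^3r^2/x^2. \tag{A.10}$$
Relative errors of at most $x/2$ already imply $|\log(\widehat\lambda/\lambda)|\le x$. Appendix A.6 uses the slack.

**Proof of the upper bounds in Theorem 1.** Take $c<1$. If $K_*=0$, then $r>c$, and the claim holds because $\phi$ is bounded.

Otherwise $r<1$ and $K_*\le\sqrt d$. Let $1\le K\le K_*$ and $x=1/K$. For small enough $c$, the bound (A.10) is at most $\delta/2$. Proposition 1, Assumption 4, and Markov's inequality then show that, with probability at least $1-\delta$,
$$\mathcal E_x\text{ holds}\qquad\text{and}\qquad\sup_{|\log(\lambda'/\lambda)|\le x}|\Psi_K(\lambda')-\psi|\le CK^{-s}. \tag{A.11}$$
Taking $K=K_*\ge c/(2r)$ proves (a).

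In (c), the scale is either known or estimated from $M_2$ alone. The same argument applies with $r^2$ replaced by $1/d$ in (A.10). □

### A.4 Proof of the lower bounds in Theorem 1

Suppose two models have effects that differ by $\Delta$, and the distributions of their random observed laws $P_G$ are within total variation $1/2$. Then every rule errs by at least $\Delta/2$, with probability at least $1/4$, under one of them. We construct two such pairs.

**The mechanisms.** Let $h=\alpha\sin(\omega U_1)$ with $0<\alpha\le1/2$. Given $\boldsymbol U$, let $T,Y(0),Y(1)$ be independent Bernoulli variables with respective means
$$\frac{1+h}2,\qquad\frac12,\qquad\frac1{2(1+h)}.$$
Assumption 1 holds, and $f=((1+h)/2,\ 1/4,\ (1-h)/4)$. Since $h$ has a symmetric law,
$$\psi=\tfrac12\,\mathbb E\big[h^2/(1-h^2)\big].$$

Take centered Gaussian sensor errors, and let $\gamma\in\mathbb R^d$ be the first column of $G$. All four probabilities $\mathbb P(T=t,Y=y\mid\boldsymbol U)$ are fixed affine functions of $h$. Moreover, given $G$,
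$$\mathbb E[he^{iv\cdot\boldsymbol W}]=i\alpha e^{-\omega^2/2}\sinh(\omega\lambda\,\gamma\cdot v)\,e^{-v^\top\Sigma v/2}.$$
Thus $P_G$ depends on the model and on $G$ only through
$$\big(\Sigma,\ \ \omega\lambda\gamma,\ \ \alpha e^{-\omega^2/2}\big). \tag{A.12}$$

For $\theta\in(0,1]$, define two mechanisms by
$$\omega_0^2=1/\theta,\qquad\omega_1^2=\omega_0^2+1=(1+\theta)\omega_0^2,\qquad\alpha_1=\tfrac12\omega_1^{-s},\qquad\alpha_0=e^{-1/2}\alpha_1.$$
They share the last entry of (A.12). Both satisfy Assumption 4, because
$$\mathrm{NS}_f(\tau)\le\tfrac5{16}\alpha^2\min\{4,2\omega^2\tau\}\le\tfrac54\alpha^2\omega^{2s}\tau^s\le\tau^s.$$
Using $\mathbb E\sin^2(\omega U_1)=(1-e^{-2\omega^2})/2$ and $2\le\omega_1^2\le2/\theta$, their effects satisfy
$$\psi_1-\psi_0\ge\frac{\alpha_0^2}4\Big\{e(1-e^{-4})-\frac43\Big\}\ge\frac{\alpha_0^2}4\ge\frac{\theta^s}{32e}. \tag{A.13}$$

**First pair: the term $1/d$.** Let $p\ge2d$. In both models take $q=p$, $\lambda=1$, and standard normal sensor errors. Put $\theta=1/(2\sqrt d)$.

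The polar decomposition of a Gaussian matrix gives $\gamma=(GG^\top)^{1/2}o$. Here $GG^\top$, $o/|o|$, and $|o|^2$ are independent, and $|o|^2\sim\mathrm{Beta}(d/2,(p-d)/2)$. By (A.12), the distance between the models is at most the total variation between $\log|o|^2$ and its shift by $\log(1+\theta)$.

The density of $\log|o|^2$ is proportional to $e^{dy/2}(1-e^y)^{(p-d)/2-1}$ on $y<0$, so it is log-concave. Its variance is
$$\sum_{k\ge0}\Big\{\frac1{(d/2+k)^2}-\frac1{(p/2+k)^2}\Big\}\ge\frac2d-\frac2p\ge\frac1d,$$
where we compared the decreasing summand with its integral. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5). Shifting a unimodal density by $x$ changes it, in total variation, by at most $|x|$ times its maximum.

The distance is therefore at most $\theta\sqrt d=1/2$. Equation (A.13) gives a lower bound of order $d^{-s/2}$. The two models share $\lambda$ and $q$, so this proves the lower bound in (c). It also proves (b) when $p\le d^2$, since then $r^2\le2/d$.

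**A local comparison of Wishart laws.** For real $\nu>d-1$, let $X_\nu$ be a $d\times d$ Wishart matrix with identity scale. Its density on positive definite matrices is proportional to $(\det X)^{(\nu-d-1)/2}e^{-\mathrm{tr}X/2}$. For fixed $\gamma\in\mathbb R^d$, put
$$Z_\nu=\nu^{-1/2}(X_\nu+\gamma\gamma^\top-\nu I).$$

**Lemma A.1.** *There is an absolute constant $C$ such that, for $\nu_1\ge\nu_0\ge20d$,*
$$\mathrm{TV}(Z_{\nu_0},Z_{\nu_1})\le C\sqrt{\frac{d^3+|\gamma|^4}{\nu_0}}\ \log\frac{\nu_1}{\nu_0}.$$

*Proof.* We first record two operator-norm bounds for $\nu\ge20d$:
$$\mathbb E\|X_\nu-\nu I\|^8\le C(\nu d)^4,\qquad\mathbb E\|X_\nu^{-1}\|^4\le C\nu^{-4}. \tag{A.14}$$
For an integer $n\ge18d$ in place of $\nu$, they follow by integrating two tail bounds for a $d\times n$ standard Gaussian matrix $\Gamma$:

- Its singular values lie within $\sqrt d+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).
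- For $t\ge1$, $\mathbb P\{\|\Gamma^\dagger\|\ge te\sqrt n/(n-d+1)\}\le t^{-(n-d+1)}$ (Halko et al., 2011, Proposition 10.4).

For real $\nu$, additivity of independent Wishart matrices gives a coupling with $X_{\lfloor\nu\rfloor-d}\preceq X_\nu\preceq X_{\lceil\nu\rceil+d}$. This transfers both bounds.

Let $\varphi_\nu(Z)$ be the density of $Z_\nu$. Put $a=(\nu-d-1)/2$ and $X=\sqrt\nu Z+\nu I-\gamma\gamma^\top$. At fixed $Z$,
$$\partial_\nu X=(X+\gamma\gamma^\top+\nu I)/(2\nu).$$
Up to an additive term that is free of $X$, the score $\partial_\nu\log\varphi_\nu$ is therefore
$$S(X)=\frac12\log\det X+\frac a2\mathrm{tr}X^{-1}+\frac a{2\nu}\gamma^\top X^{-1}\gamma-\frac1{4\nu}\mathrm{tr}X.$$
Since $a>1$, the map $\nu\mapsto\varphi_\nu(Z)$ is continuously differentiable, including at the boundary of the support. By (A.14), the score is integrable locally uniformly in $\nu$. Each density integrates to one, so Fubini's theorem shows that the score has mean zero for almost every $\nu$. Consequently,
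$$\mathrm{TV}(Z_{\nu_0},Z_{\nu_1})\le\frac12\int_{\nu_0}^{\nu_1}\sqrt{\mathrm{Var}\,S(X_\nu)}\,d\nu. \tag{A.15}$$

For a density $e^{-\Phi}$ on a convex domain with positive definite Hessian $\nabla^2\Phi$, the inequality of Brascamp & Lieb (1976) states that
$$\mathrm{Var}\,S\le\mathbb E\langle\nabla S,(\nabla^2\Phi)^{-1}\nabla S\rangle.$$
The Wishart potential has Hessian form $H\mapsto a\,\mathrm{tr}(X^{-1}HX^{-1}H)$. Hence
$$\mathrm{Var}\,S(X_\nu)\le a^{-1}\,\mathbb E\|X^{1/2}(\nabla S)X^{1/2}\|_{\rm HS}^2.$$
Direct differentiation gives
$$X^{1/2}(\nabla S)X^{1/2}=-\frac1{4\nu}X^{-1}(X-\nu I)^2+\frac{d+1}4X^{-1}-\frac a{2\nu}X^{-1/2}\gamma\gamma^\top X^{-1/2}.$$
Use $\|\cdot\|_{\rm HS}^2\le d\|\cdot\|^2$, Cauchy–Schwarz, and (A.14). Each of the first two terms has mean squared norm at most $Cd^3/\nu^2$. The third has rank one and contributes at most $C|\gamma|^4/\nu^2$.

Since $a\ge\nu/4$, we obtain $\mathrm{Var}\,S(X_\nu)\le C(d^3+|\gamma|^4)/\nu^3$. Substitution into (A.15) proves the lemma. □

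**Second pair: the term $p/d^3$.** Suppose $p\ge\max\{d^2,C_0d\}$, and put $r_1=\min\{1,\sqrt{p/d^3}\}$. Then $r_1\ge d^{-1/2}$ and $r\le\sqrt2\,r_1$. For a small absolute constant $c_1\le1/2$, set
$$\nu_1=p-1,\qquad\nu_0=\nu_1-\lfloor c_1r_1\nu_1\rfloor.$$
Choose $C_0$, after $c_1$, so large that $c_1r_1\nu_1\ge1$ and $\nu_0\ge20d$. Then
$$c_1r_1/2\le\log(\nu_1/\nu_0)\le2c_1r_1.$$

Model $i\in\{0,1\}$ has $q=\nu_i+1$ factors and scale $\lambda_i=\nu_i^{-1/4}$. Its sensor errors are independent Gaussians of variance $\sqrt p-\sqrt{\nu_i}$. Use the mechanisms above with $1+\theta=\sqrt{\nu_1/\nu_0}$. Then $c_1r_1/4\le\theta\le1$ and $\omega_0\lambda_0=\omega_1\lambda_1$.

Give both models the same first column $\gamma\sim N(0,I_d)$. The last two entries of (A.12) then agree. Given $\gamma$, the first entry has the law of $Z_{\nu_i}+\sqrt p\,I$. Average Lemma A.1 over $\gamma$, using $\mathbb E|\gamma|^4\le3d^2$. The total variation between the models is at most
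$$C\sqrt{d^3/p}\;c_1r_1\le Cc_1.$$
Choose $c_1$ to make this at most $1/2$. Equation (A.13) separates the two effects by an absolute multiple of $r^s$. This completes the proof of Theorem 1. □

### A.5 Proof of Theorem 2

Define the polynomial
$$\mathcal F(x_1,\dots,x_d)=\sum_{|J|\le K}d^{-|J|/2}H_{|J|}\big((x_j)_{j\in J}\big).$$
By (A.3), $F_{K,\lambda}(\xi)=\mathcal F(\xi_1g_1,\dots,\xi_dg_d)$. Call independent vectors $x_j$ *admissible* if each is symmetric and satisfies the two moment conditions of Assumption 3. The vectors $\xi_jg_j$ are admissible. They remain so if any of them are replaced by independent standard Gaussians.

**Moment bounds.** For admissible inputs, the terms of $\mathcal F$ are orthogonal, and each term of degree $m$ has second moment $d^{-m}m!\|f_m\|^2$. Let $y_j$ be the sum of the terms containing $x_j$. Since $\|f\|^2\le2$,
$$\mathbb E|\mathcal F|^2\le2,\qquad\mathbb E|y_j|^2\le\sum_{m\le K}\frac md\|f_m\|^2\le\frac{2K}d. \tag{A.16}$$

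We also need Bonami's inequality in the following form. If a Euclidean-valued polynomial $y$ has degree at most $K$ and is affine in each admissible input, then
$$\mathbb E|y|^4\le(9\beta)^K(\mathbb E|y|^2)^2. \tag{A.17}$$
The proof is by induction on the number of inputs. Write $y=y'+Ax_d$, where $y'$ and $A$ depend on the earlier inputs and have degrees at most $K$ and $K-1$. Symmetry and the moment conditions give
$$\mathbb E_{x_d}|y|^4\le|y'|^4+6|y'|^2\|A\|_{\rm HS}^2+\beta\|A\|_{\rm HS}^4.$$
Apply Cauchy–Schwarz to the middle term and the induction hypothesis to $y'$ and $A$. Since $6/\sqrt{9\beta}\le2$, the result is at most $(9\beta)^K(\mathbb E|y'|^2+\mathbb E\|A\|_{\rm HS}^2)^2$. This is (A.17).

**The mean.** Replace the vectors $\xi_jg_j$ by Gaussians, one at a time. At step $j$, expand $\phi$ around $\mathcal F-y_j$. The terms of order at most two have equal means before and after the replacement, because $y_j$ is linear in $x_j$. By (A.16) and (A.17), each remainder has mean at most
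$$C\,\mathbb E|y_j|^3\le C(9\beta)^{K/2}(K/d)^{3/2}.$$
Sum over $j$ and apply Proposition 1 to the all-Gaussian case. For $1\le K\le\sqrt d$,
$$|\mathbb E_G\Psi_K(\lambda)-\psi|\le CK^{-s}+C(9\beta)^{K/2}K^{3/2}d^{-1/2}. \tag{A.18}$$

**The variance.** The quantity $\Psi^{(j)}=\mathbb E_\xi\phi(\mathcal F-y_j)$ does not depend on $g_j$. Averaging over $\xi_j$ removes the linear Taylor term, so $|\Psi_K(\lambda)-\Psi^{(j)}|\le C\,\mathbb E_\xi|y_j|^2$. The Efron–Stein inequality gives
$$\mathrm{Var}_G\Psi_K(\lambda)\le\sum_j\mathbb E_G\big(\Psi_K(\lambda)-\Psi^{(j)}\big)^2\le C(9\beta)^KK^2/d. \tag{A.19}$$

**The scale.** If $|\log(\lambda'/\lambda)|\le K^{-2}$, each level of $F_{K,\lambda}$ is multiplied by a factor within $2/K$ of one. The levels are orthogonal and $\phi$ is Lipschitz. By (A.16),
$$\mathbb E_G\sup_{\lambda'}|\Psi_K(\lambda')-\Psi_K(\lambda)|\le C/K. \tag{A.20}$$

**Conclusion.** The case $K_*=0$ is again immediate. Otherwise, let $1\le K\le K_*$ and $x=K^{-2}$. Choose $c<1$ so small that $(9\beta)^{K/2}\le d^{1/4}$ and the bound (A.10) is at most $\delta/2$.

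Since $K\le\log d$, the last term of (A.18) and the square root of the bound (A.19) are at most $C/K$. Equations (A.18)–(A.20) and Markov's inequality now give (A.11) with $x=K^{-2}$, with probability at least $1-\delta$. Taking $K=K_*$ proves the theorem. □

### A.6 Proof of Theorem 3

Put $\Lambda=d+p+\sigma$ and $\widetilde W_j=W_j/\lambda$. By Markov's inequality, $\max_j|g_j|^2\le3dp/\delta$ with probability at least $1-\delta/3$. Condition on such a $G$. Then $\mathbb E\exp(|\widetilde W_j|/b)\le2$ for all $j$, with $b=C\Lambda\ge1$. Hölder's inequality gives, for $|J|=m$,
$$\Big\|\prod_{j\in J}\widetilde W_j\Big\|_{L_2}\le\{2(2m)!\}^{1/2}b^m\le\sqrt2\,m!\,(2b)^m.$$
With $\varrho=1/(20bd)$, it follows that
$$\sum_{J\ne\emptyset}\varrho^{|J|}\Big\|\prod_{j\in J}\widetilde W_j\Big\|_{L_2}\le\sqrt2\sum_{m\ge1}10^{-m}<\frac14. \tag{A.21}$$

**Cumulants.** Work with polynomials in $v_1,\dots,v_d$ modulo the relations $v_j^2=0$. The norm $\|\sum_Jc_Jv_J\|=\sum_J|c_J|\varrho^{|J|}$ is submultiplicative. Define
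$$\mathsf N=\mathbb E\Big[V\prod_j(1+v_j\widetilde W_j)\Big],\qquad\mathsf D=\mathbb E\prod_j(1+v_j\widetilde W_j).$$
Equation (4) gives $\mathsf N/\mathsf D=\sum_J\lambda^{-|J|}\kappa_Jv_J$. The same identity holds for the empirical versions $\widehat{\mathsf N},\widehat{\mathsf D},\widehat\kappa_J$.

By (A.21), $\|\mathsf D-1\|\le1/4$ and $\|\mathsf N\|\le2$. The same bound shows that $\|\widehat{\mathsf N}-\mathsf N\|$ and $\|\widehat{\mathsf D}-\mathsf D\|$ have means at most $2n^{-1/2}$. With probability at least $1-\delta/3$, both are at most $Cn^{-1/2}\le1/4$. Both denominators then have inverses of norm at most two. Therefore
$$\sum_{|J|\le K}\lambda^{-|J|}|\widehat\kappa_J-\kappa_J|\le Cn^{-1/2}\varrho^{-K}\le1/K, \tag{A.22}$$
provided the constant in $n\ge\Lambda^{CK}$ is large enough.

**Scale.** The covariances of the $\widetilde W_j$ are at most $Cb^2$ in magnitude. By Chebyshev's inequality and a union bound, all their empirical errors are at most $Cdb^2n^{-1/2}$, with probability at least $1-\delta/3$.

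The errors in $M_2/\lambda^4$ and $M_3/\lambda^6$ are then at most a fixed power of $\Lambda$ times $n^{-1/2}$. This is at most $1/(4K^2)$ for the stated $n$. Since $q\ge1$, on $\mathcal E_x$ the empirical averages have relative errors at most $x/2$, for either choice of $x$ above. The empirical scale therefore satisfies $|\log(\widehat\lambda_n/\lambda)|\le x$.

**Conclusion.** On these events, $(\lambda/\widehat\lambda_n)^m\le e$ for all $m\le K$. Equation (A.22) and the Lipschitz property of $\phi$ give $|\widehat\psi_{K,n}-\Psi_K(\widehat\lambda_n)|\le C/K$. Equation (A.11) gives $|\Psi_K(\widehat\lambda_n)-\psi|\le CK^{-s}$. The failure probabilities sum to at most $2\delta$. □
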